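\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How many good experts does a nonlinear aggregation classifier need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the aggregation classifier of Cholaquidis, Fraiman, Kalemkerian and Llop, in which an observation votes on a new point if at most a fraction $\alpha$ of $M$ experts classify the two differently. The rule was known to be consistent when a fraction $\gamma\ge 1-\alpha>1/2$ of the experts converge to the Bayes rule. We show that the exact condition is $\gamma>\alpha$ if $M$ is fixed, and $\gamma>\max\{\alpha,1-2\alpha\}$ if $M$ may grow arbitrarily. In the second case we give a risk bound free of $M$. For $\gamma\le1-\alpha$ it is sharp up to absolute constants, for every nontrivial nonatomic distribution. In particular, the critical fraction of good experts is $1/3$ for the best choice of $\alpha$. It drops to exactly $1/9$ if $\alpha$ may depend on the point to be classified.
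\end{abstract}

\section{Introduction}

Several classifiers, or experts, can be combined by letting them decide which observations resemble a new point, and then taking a vote among the labels of those observations. This idea is due to Mojirsheibani \cite{mojir1}, who required every expert to give the same answer at the observation and at the new point. For a fixed number of experts, the resulting rule is asymptotically as good as the best of them. Related rules, with guarantees of the same kind, were studied by Balakrishnan and Mojirsheibani \cite{bala}, Mojirsheibani and Kong \cite{kong} and Mojirsheibani and Pouliot \cite{pouliot}. Biau et al.\ \cite{cobra} carried the idea over to regression, and Fischer and Mougeot \cite{mix} combined it with the distance between the inputs.

With many experts exact agreement is rare, so in practice a fraction $\alpha$ of disagreements is tolerated. Much less is known about this version. Mojirsheibani \cite{mojir2} allows a few disagreements, and the theory in \cite{cobra} needs the tolerated fraction to vanish (see the discussion in \cite{mix}). For a fixed $\alpha>0$, the best result we know is Theorem 1 of Cholaquidis, Fraiman, Kalemkerian and Llop \cite{cfkl}. It gives consistency and a rate when the number $M$ of experts is fixed, $\alpha<1/2$, and $R\ge(1-\alpha)M$ experts converge to the Bayes rule. The good experts are then a majority, so a plain vote among the experts would be consistent as well.

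We determine how many good experts the rule really needs. Write $\gamma=R/M$. For fixed $M$ the condition is $\gamma>\alpha$. If $M$ is unrestricted, it is $\gamma>\max\{\alpha,1-2\alpha\}$. For instance, with $\alpha=1/3$ and $l$ observations available to vote, the excess risk is at most
\[
\frac{24\,(\eps_R+l^{-1/2})}{\gamma-1/3}\qquad\text{whenever }\gamma>1/3,
\]
where $\eps_R$ is the mean excess risk of the $R$ best experts. Nothing is assumed about $M$, the distribution, or the other experts. We also find the exact worst case rate for each nonatomic distribution, and the exact thresholds when $\alpha$ is chosen from the data.

The upper bounds use covering arguments of the kind that is classical for kernel rules (Devroye et al.\ \cite[Chapter 10]{dgl}; see Aldaz \cite{aldaz} for the role played by the overlap of the balls). The dependence on $M$ is removed by the double counting that Plotkin \cite{plotkin} and Johnson \cite{johnson} used to bound the size of binary codes. Choosing a radius locally from the strength of the vote also appears, with a different criterion, in Balsubramani et al.\ \cite{aknn}.

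Section \ref{setup} recalls the classifier and fixes the notation. Section \ref{results} states the results, first for fixed $M$, then for arbitrary $M$, and finally for a data dependent $\alpha$. The proofs are collected in the Appendix.

\section{The setup}\label{setup}

Let $(X,Y)$ take values in $\F\times\{0,1\}$, where $\F$ is a separable and complete metric space. Let $\mu$ be the law of $X$, $\eta(x)=\PP(Y=1|X=x)$, $g^*=\I_{\{\eta>1/2\}}$ and $L^*=\PP(g^*(X)\ne Y)$. An iid sample of size $n=k+l$ is divided into its first $k$ pairs $\mathcal D_k$ and its last $l\ge1$ pairs $\mathcal E_l$. The experts $g_{1k},\dots,g_{Mk}:\F\to\{0,1\}$ are built from $\mathcal D_k$. They define a pseudodistance and its balls,
\[
d(x,y)=\frac1M\sum_{m=1}^M\I_{\{g_{mk}(x)\ne g_{mk}(y)\}},\qquad B(x,\alpha)=\{y:d(x,y)\le\alpha\}.
\]
For $0\le\alpha<1$, the classifier of \cite{cfkl} can be written as
\begin{equation}\label{rule}
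g_T(x,\alpha)=\I_{\{V(B(x,\alpha))>0\}},\qquad V(A)=\sum_{j=k+1}^n(2Y_j-1)\I_{\{X_j\in A\}}.
\end{equation}

For $i=0,1$ let $F_i=\{g^*=i\}$, and put
\[
\rho(A)=\int_A|2\eta-1|\,d\mu,\qquad \rho_i=\rho(F_i),\qquad \rho_*=\min\{\rho_0,\rho_1\}.
\]
By the usual identity \cite[Theorem 2.2]{dgl}, the excess risk of a classifier $g$ built from the sample is
\[
\Delta(g):=\PP(g(X)\ne Y\,|\,\mathcal D_k)-L^*=\EE\big[\rho(g\ne g^*)\,\big|\,\mathcal D_k\big].
\]
We call $g$ consistent if $\Delta(g)\to0$ in probability as $\min\{k,l\}\to\infty$. Note that $\rho_*$ is the excess risk of the best constant classifier.

For $1\le R\le M$, let $\gamma=R/M$ and let $\eps_R$ be the mean of the $R$ smallest numbers among $\Delta(g_{1k}),\dots,\Delta(g_{Mk})$. The cost of the voting step will be measured by one of the sequences
\[
\psi_l=\inf_{h>0}\Big\{\sqrt{\frac{\omega(h)}{l}}+\frac1{lh}\Big\},\qquad
\xi_l=\sum_{i=0}^1\rho_i\exp(-l\rho_i^2/8),
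\]
where $\omega(h)=\mu(|2\eta-1|<h)$.

\begin{rmk}
We always have $l^{-1}\le\psi_l\le l^{-1/2}$. Under the margin condition $\omega(h)\le Ch^s$ (see Tsybakov \cite{tsy}), the choice $h=l^{-1/(2+s)}$ gives $\psi_l=\mathcal O(l^{-(1+s)/(2+s)})$. If $|2\eta-1|$ is bounded away from zero, then $\psi_l=\mathcal O(1/l)$. The sequence $\xi_l$ decays exponentially for every distribution.
\end{rmk}

\section{Asymptotic and finite sample results}\label{results}

The upper bounds below hold for every distribution and all $k$ and $l$. Most of the lower bounds use the assumption
\[
(\mathcal A)\qquad \mu\text{ has no atoms},\qquad \rho_*>0,\qquad l\ge\rho_*^{-2}.
\]
The letter $c$ denotes a positive absolute constant. We begin with the result that is relevant when $M$ is fixed.

\begin{thm}\label{fixed}
Let $0\le\alpha<1$.
\begin{itemize}
\item[a)] If $R>\alpha M$, then
\[
\Delta(g_T(\cdot,\alpha))\le 2^{M-R}\,(3R\eps_R+14\psi_l).
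\]
Hence, for fixed $M$, the rule is consistent as soon as more than $\alpha M$ experts are consistent.
\item[b)] If $R>\alpha M$ and $R\ge(1-\alpha)M$, then $\Delta(g_T(\cdot,\alpha))\le5R\eps_R+\xi_l$.
\item[c)] If $R\le\alpha M$, there are $M$ experts, $R$ of them equal to $g^*$, such that $\Delta(g_T(\cdot,\alpha))\ge\rho_*$ for every $l$.
\item[d)] If $R<(1-\alpha)M$, then for each $l$ for which $(\mathcal A)$ holds there are $M$ experts, $R$ of them equal to $g^*$, such that $\Delta(g_T(\cdot,\alpha))\ge c\,\psi_l$.
\end{itemize}
\end{thm}

\begin{rmk}
\begin{itemize}
\item[a)] Theorem 1 of \cite{cfkl} gives the rate $\mathcal O(\max\{e^{-Cl},\beta_{Rk}\})$, where $\beta_{Rk}$ is a rate for $\max_{m\le R}\mu(g_{mk}\ne g^*)$. It assumes $\alpha<1/2$, $R\ge(1-\alpha)M$ and $\PP(Y=i|g^*(X)=i)>1/2$ for $i=0,1$. Since $\Delta(g_{mk})\le\mu(g_{mk}\ne g^*)$, it is contained in part b), which does not need the last assumption. Part d) shows that $R\ge(1-\alpha)M$ is what an exponential term requires, while consistency requires only $R>\alpha M$.
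\item[b)] For $\alpha=0$, part a) recovers the known fact that one consistent expert is enough (see \cite{mojir1} and \cite[Theorem 2]{cfkl}).
\end{itemize}
\end{rmk}

The constants in Theorem \ref{fixed} deteriorate as $M$ grows. Our main result removes this dependence. To state it we write
\[
\delta=\gamma-\max\{\alpha,1-2\alpha\},\qquad\text{and, if }\delta>0,\qquad\kappa=\frac{2\alpha}{\gamma+2\alpha-1}.
\]
If $\delta>0$, then $\alpha>0$, $\gamma>1/3$ and $1\le\kappa\le2/\delta$.

\begin{thm}\label{uniform}
Let $0\le\alpha<1$ and let $M$ be arbitrary.
\begin{itemize}
\item[a)] If $\delta>0$, then
\begin{equation}\label{main}
\Delta(g_T(\cdot,\alpha))\le\frac{24\,\eps_R}{\delta}+28\,\kappa\,\psi_l .
\end{equation}
\item[b)] If $\delta':=\gamma-\max\{\alpha,1-\alpha\}>0$, then $\Delta(g_T(\cdot,\alpha))\le15\eps_R/\delta'+\xi_l$.
\end{itemize}
\end{thm}

Both the threshold and the two terms of (\ref{main}) are optimal. Fix the law of $(X,Y)$. For a rational $\gamma\in(0,1]$ and $\eps>0$, let $W_l(\alpha,\gamma,\eps)$ be the supremum of $\Delta(g_T(\cdot,\alpha))$ over all finite lists of experts containing $\gamma M$ members with excess risk at most $\eps$.

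\begin{thm}\label{sharp}
Assume $(\mathcal A)$, and let $0\le\alpha<1$ and $\eps>0$.
\begin{itemize}
\item[a)] If $\delta\le0$, then $W_l(\alpha,\gamma,\eps)\ge\rho_*$.
\item[b)] If $\delta>0$ and $\gamma\le1-\alpha$, then
\[
c\min\Big\{\rho_*,\ \frac\eps\delta+\kappa\psi_l\Big\}\le W_l(\alpha,\gamma,\eps)\le28\Big(\frac\eps\delta+\kappa\psi_l\Big).
\]
\end{itemize}
\end{thm}

\begin{rmk}\label{log}
\begin{itemize}
\item[a)] Table \ref{regimes} summarizes Theorems \ref{fixed}--\ref{sharp}. On the remaining boundary $\gamma=1-\alpha>\alpha$, the term in $l$ is exponential for fixed $M$, and of order $\psi_l$ for arbitrary $M$.
\item[b)] The failure for $\alpha<\gamma\le1-2\alpha$ does not require a huge list. For fixed $\alpha$, $\gamma$ and $\eps$, an excess risk of $\rho_1/2$ occurs with $M=\mathcal O(\log l)$ experts (Step 1 of the proof of Theorem \ref{sharp}).
\end{itemize}
\end{rmk}

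\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Fraction of good experts & Fixed $M$ & Arbitrary $M$\\
\hline
$\gamma\le\alpha$ & inconsistent & inconsistent\\
$\alpha<\gamma\le1-2\alpha$ & $\eps_R+\psi_l$ & inconsistent\\
$\max\{\alpha,1-2\alpha\}<\gamma<1-\alpha$ & $\eps_R+\psi_l$ & $\eps_R+\psi_l$\\
$\gamma>\max\{\alpha,1-\alpha\}$ & $\eps_R+\xi_l$ & $\eps_R+\xi_l$\\
\hline
\end{tabular}
\caption{Worst case behaviour of $g_T(\cdot,\alpha)$ for $0<\alpha<1$, with the order of the risk bounds.}\label{regimes}
\end{table}

The threshold $\max\{\alpha,1-2\alpha\}$ is smallest at $\alpha=1/3$, where it equals $1/3$. Since \cite{cfkl} proposes to select $\alpha$ by cross validation, one may ask whether a data dependent choice does better. It does, but only if it also depends on the point to be classified. We now allow $\alpha=1$ in (\ref{rule}), and for $0<\tau\le1$ we let
\[
\hat\alpha_\tau(x)=\text{the smallest maximizer of }\ \tau^\alpha\,|V(B(x,\alpha))|\ \text{ over }\alpha\in\{0,\tfrac1M,\dots,1\}.
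\]

\begin{thm}\label{local}
\begin{itemize}
\item[a)] If $\lambda:=\gamma-1/9>0$, then for every $M$ and every $\tau\in(0,1]$,
\[
\Delta\big(g_T(\cdot,\hat\alpha_\tau(\cdot))\big)\le\frac8\lambda\,\tau^{\lambda/2}+\frac1\tau\Big(\frac{288\,\eps_R}{\lambda}+\frac{24}{\sqrt l}\Big).
\]
\item[b)] Assume $(\mathcal A)$. There is $c_0>0$, depending only on the law of $(X,Y)$, with the following property. For every large $l$ there is a list of experts, one third of them equal to $g^*$, such that $\Delta(g_T(\cdot,\hat\alpha))\ge c_0$ for every data dependent $\hat\alpha\in[0,1]$.
\item[c)] If in addition $\PP(Y=1)\le1/2$, the same holds with one ninth in place of one third, and with $\hat\alpha=\hat\alpha(x)$ allowed to depend on $x$.
\end{itemize}
\end{thm}

\begin{rmk}
The parameter $\tau$ can be selected without knowing $\gamma$ or $\eps_R$. Take the value in $\{1,1/2,\dots,1/l\}$ that makes the fewest errors on $l$ further observations. By Hoeffding's maximal inequality, the excess risk is then within $\sqrt{2\log(2l)/l}$ of that of the best value. Up to a factor $2$, the grid contains $\min\{1,(\eps_R+l^{-1/2})^{2/(2+\lambda)}\}$. So the resulting rule has excess risk
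\[
\mathcal O\big(\lambda^{-1}(\eps_R+l^{-1/2})^{\lambda/(2+\lambda)}\big),
\]
with an absolute constant, whenever $\gamma>1/9$.
\end{rmk}

\section{Concluding remarks}
\begin{itemize}
\item The aggregation rule does not need a majority of good experts. For fixed $M$, its consistency is guaranteed exactly when their fraction exceeds $\alpha$.
\item For arbitrarily many experts, the fraction must also exceed $1-2\alpha$. Otherwise the remaining experts can leave almost every point without voters.
\item The choice $\alpha=1/3$ tolerates the largest fraction of arbitrary experts, and no global tuning improves on it. Local tuning lowers the critical fraction of good experts from $1/3$ to $1/9$, and no further.
\item The lower bounds concern the rule (\ref{rule}), with experts that may depend on the distribution and on $l$. They are not minimax bounds over all aggregation methods.
\end{itemize}

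\section{Appendix: Proof of results}

We work conditionally on $\mathcal D_k$, write $g_m=g_{mk}$ and $\psi=\psi_l$, and number the experts so that the $R$ best come first. A ball $B(x,\alpha)$ depends on $x$ only through the vector $(g_1(x),\dots,g_M(x))$, which takes finitely many values. Hence all the sets below are measurable, and all the selections of centres terminate. We put
\[
\sigma(A)=\rho(A\cap F_1)-\rho(A\cap F_0)=\EE V(A)/l .
\]

Write $d=d'+d''$, where $d'$ collects the terms with $m\le R$ and $d''$ the others. Both are pseudodistances. Let
\[
u(x)=\frac1M\sum_{m\le R}\I_{\{g_m(x)\ne g^*(x)\}},\qquad\text{so that}\qquad\int u\,d\rho=\gamma\eps_R .
\]
An expert that agrees with $g^*$ at $x$ and at $y$ separates them if and only if $g^*$ does. Therefore
\begin{equation}\label{dist}
\begin{aligned}
d'(x,y)&\le u(x)+u(y)&&\text{if }g^*(x)=g^*(y),\\
d'(x,y)&\ge\gamma-u(x)-u(y)&&\text{if }g^*(x)\ne g^*(y).
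\end{aligned}
\end{equation}
For a level $\theta\ge0$, to be chosen in each proof, let $U_i=\{x\in F_i:u(x)\le\theta\}$ and $D=\rho(u>\theta)$. By the union bound and Markov's inequality,
\begin{equation}\label{D}
D\le R\eps_R\quad\text{if }\theta=0,\qquad\qquad D\le\eps_R/\theta\quad\text{if }\theta>0 .
\end{equation}
We call points \emph{separated} if their pairwise $d$-distances exceed $\alpha$. The upper bounds in Theorems \ref{fixed} and \ref{uniform} rest on the following lemma.

\begin{lem}\label{cover}
\begin{itemize}
\item[a)] Suppose that, for $i=0,1$, all separated points $x_1,\dots,x_J\in U_i$ $(J\ge0)$ satisfy $J\le N$ and $\sum_j\rho(B(x_j,\alpha)\cap F_{1-i})\le Q_i$. Then
\[
\Delta(g_T(\cdot,\alpha))\le D+2(Q_0+Q_1)+14N\psi .
\]
\item[b)] If $d\le\alpha$ on $U_0\times U_0$ and on $U_1\times U_1$, and $d>\alpha$ on $U_0\times U_1$, then $\Delta(g_T(\cdot,\alpha))\le5D+\xi_l$.
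\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma \ref{cover}]
For $x\in U_i$ let $e(x)=\PP(g_T(x,\alpha)\ne i)$. Then
\begin{equation}\label{split}
\Delta(g_T(\cdot,\alpha))\le D+\sum_{i=0}^1\int_{U_i}e\,d\rho .
\end{equation}
Write $B=B(x,\alpha)$, $a=a(x)=\rho(B\cap F_i)$ and $b=b(x)=\rho(B\cap F_{1-i})$. Let $\pi_+=\PP(X\in B,Y=i)$ and $\pi_-=\PP(X\in B,Y\ne i)$, so that $\pi_+-\pi_-=a-b$ and $\pi_++\pi_-=\mu(B)$. An error at $x$ implies $(2i-1)V(B)\le0$. If $a>b$, Chernoff's bound gives
\begin{align}
e(x)&\le\inf_{t>0}\big(1-\mu(B)+\pi_+e^{-t}+\pi_-e^{t}\big)^l\nonumber\\
&=\big(1-(\sqrt{\pi_+}-\sqrt{\pi_-})^2\big)^l\le\exp\Big(-\frac{l(a-b)^2}{2\mu(B)}\Big),\label{chernoff}
\end{align}
where we used $(\sqrt{\pi_+}+\sqrt{\pi_-})^2\le2\mu(B)$.

a) For every $h>0$ we have $\mu(B)\le\omega(h)+\rho(B)/h$. For every $t>\psi$ there is an $h$ with $\omega(h)\le lt^2$ and $1/h\le lt$. Letting $t\downarrow\psi$ we obtain
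\[
\mu(B)\le l\psi\,(\psi+a+b).
\]
Put $z(x)=(a-2b)/\psi$. If $z(x)\ge1$, then $a-b\ge b+\psi$, and so $\psi+a+b\le3(a-b)$. In this case (\ref{chernoff}) gives
\[
e(x)\le\exp\big(-(a-b)/(6\psi)\big)\le\exp(-z(x)/6).
\]
Let $Z$ be a random variable such that $Z-1$ is exponential with mean $6$. We have shown that $e(x)\le\PP(Z\ge z(x))$ for all $x\in U_i$, the case $z(x)<1$ being trivial.

For $t\ge1$ choose a maximal separated family $x_1,\dots,x_J$ in the set $\{x\in U_i:z(x)\le t\}$. By maximality the balls $B(x_j,\alpha)$ cover this set, which lies in $F_i$. Hence
\[
\rho\{x\in U_i:z(x)\le t\}\le\sum_ja(x_j)\le\sum_j\big(2b(x_j)+t\psi\big)\le2Q_i+Nt\psi .
\]
Taking $t=Z$ and using Fubini's theorem, we get $\int_{U_i}e\,d\rho\le2Q_i+7N\psi$. Now apply (\ref{split}).

b) For $x\in U_i$ the ball $B$ contains $U_i$ and misses $U_{1-i}$, so $a-b\ge\rho_i-D$. If $D<\rho_i/2$, then (\ref{chernoff}) gives $\int_{U_i}e\,d\rho\le\rho_i\exp(-l\rho_i^2/8)$. Otherwise this integral is at most $\rho_i\le2D$. We conclude again by (\ref{split}).
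\end{proof}

For the lower bounds we need sets on which the vote is often wrong. Under $(\mathcal A)$ both $\mu$ and $\rho$ are nonatomic, so every set has subsets of any prescribed smaller measure. Moreover $\psi\le\rho_*$ and $l\rho_*\ge1$.

\begin{lem}\label{anti}
\begin{itemize}
\item[a)] If $\sigma(A)\le0$, then $\PP(V(A)\le0)\ge1/2$. If $\sigma(A)\ge0$ and $l\mu(A)\ge1$, then $\PP(V(A)>0)\ge1/8$.
\item[b)] Under $(\mathcal A)$ there are $i\in\{0,1\}$ and $S\subset F_i$ with $\rho(S)\le\psi/4$ such that, for every $A\subset F_i\setminus S$ with $\rho(A)=\psi/2000$,
\[
\PP\big(\I_{\{V(A\cup S)>0\}}\ne i\big)\ge1/100 .
\]
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma \ref{anti}]
a) Given that $s\ge1$ observations fall in $A$, the vote $V(A)$ is a sum of $s$ independent signs with mean $\sigma(A)/\mu(A)$. We compare it with a sum of $s$ fair signs, which is nonpositive with probability at least $1/2$ and positive with probability at least $1/4$. It remains to note that $V(A)=0$ if $s=0$, and that $\PP(s\ge1)\ge1-e^{-1}>1/2$ if $l\mu(A)\ge1$.

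b) If $l\psi\le1000$, take $i=1$ and $S=\emptyset$. Each summand of $V(A)$ is within total variation distance $\rho(A)/2\le1/(4l)$ of a symmetric variable. Hence $\PP(V(A)\le0)\ge1/2-1/4$.

If $l\psi>1000$, take $h=2/(l\psi)$. The definition of $\psi$ gives $\omega(h)\ge l\psi^2/4$. So for some $i$ there is a set $S\subset F_i\cap\{|2\eta-1|<h\}$ with $\mu(S)=l\psi^2/8$, and then $\rho(S)\le h\mu(S)=\psi/4$. Let $V=V(A\cup S)$. Since $\rho(A\cup S)\le\psi/2$ and $l\ge4$,
\[
|\EE V|\le l\psi/2,\qquad \operatorname{Var}V\ge l\,(l\psi^2/8-\psi^2/4)\ge(l\psi/4)^2 .
\]
The centred summands are bounded by $2$. The Berry--Esseen inequality, whose constant is less than $1$ \cite{beek}, shows that the distribution function of the standardized $V$ is uniformly within $2/\sqrt{\operatorname{Var}V}\le0.008$ of the standard normal one, $\Phi$. Thus both $\{V\le0\}$ and $\{V>0\}$ have probability at least $\Phi(-2)-0.008>1/100$.
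\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
For a) and b) take $\theta=0$. By (\ref{dist}), $d\ge\gamma>\alpha$ on $U_0\times U_1$.

a) Separated points of $U_i$ have different prediction vectors with the same first $R$ coordinates. So there are at most $N=2^{M-R}$ of them. Their balls miss $U_{1-i}$, and we may take $Q_i=N\rho(F_{1-i}\setminus U_{1-i})$. Then $Q_0+Q_1=ND$, and the claim follows from Lemma \ref{cover} a) and (\ref{D}).

b) On $U_i\times U_i$ we have $d\le1-\gamma\le\alpha$, so Lemma \ref{cover} b) applies.

c) Let the other $M-R$ experts be constant. Then every ball equals $\F$, and the rule does not depend on $x$.

d) Take $i$, $S$ and $A$ as in Lemma \ref{anti} b). Such an $A$ exists because $\rho(F_i\setminus S)\ge3\psi/4$. Let the other $M-R$ experts equal $\I_{A\cup S}$. Since $1-\gamma>\alpha$, we have $B(x,\alpha)=A\cup S$ for $x\in A$. The excess risk is therefore at least $\rho(A)/100=\psi/200000$.
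\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
a) Take $\theta=\delta/8$, so that $D\le8\eps_R/\delta$. Let $x_1,\dots,x_J\in U_i$ be separated.

We first bound $J$. Each expert distinguishes at most $J^2/2$ ordered pairs of these points. Using this for $m>R$, and (\ref{dist}) for $m\le R$, we find
\[
J(J-1)\alpha\le\sum_{j\ne j'}d(x_j,x_{j'})\le J^2\Big(2\theta+\frac{1-\gamma}2\Big).
\]
Since $2\theta\le(\gamma+2\alpha-1)/4$, this gives $J(\gamma+2\alpha-1)/4\le\alpha$, that is,
\begin{equation}\label{plotkin}
J\le2\kappa\le4/\delta .
\end{equation}

Next, for $y\in F_{1-i}$ let $\nu(y)$ be the number of balls $B(x_j,\alpha)$ that contain $y$. We claim that
\begin{equation}\label{mult}
\nu(y)\le\frac{8u(y)}{\gamma\delta}.
\end{equation}
If $y\in B(x_j,\alpha)$, then (\ref{dist}) yields
\begin{equation}\label{rest}
0\le d''(x_j,y)\le\alpha-\gamma+\theta+u(y).
\end{equation}
So $u(y)\ge7\delta/8$, which proves (\ref{mult}) when $\nu(y)=1$. If $y$ lies in two balls, centred at $x_j$ and $x_{j'}$, then (\ref{dist}), (\ref{rest}) and the triangle inequality for $d''$ give
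\[
\alpha<d(x_j,x_{j'})\le2\theta+2\big(\alpha-\gamma+\theta+u(y)\big).
\]
It follows that $u(y)>\gamma/2+(\gamma-\alpha)/2-\delta/4\ge\gamma/2$. In this case (\ref{mult}) follows from (\ref{plotkin}).

By (\ref{plotkin}) and (\ref{mult}), Lemma \ref{cover} a) applies with
\[
N=2\kappa,\qquad Q_i=\frac8{\gamma\delta}\int_{F_{1-i}}u\,d\rho .
\]
Since $Q_0+Q_1=8\eps_R/\delta$, we obtain (\ref{main}).

b) Take $\theta=\delta'/3$. By (\ref{dist}), $d\le2\theta+1-\gamma\le\alpha$ on $U_i\times U_i$ and $d\ge\gamma-2\theta>\alpha$ on $U_0\times U_1$. Apply Lemma \ref{cover} b) and (\ref{D}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The upper bound follows from (\ref{main}). Write $W=W_l(\alpha,\gamma,\eps)$.

We shall use the following list of experts, denoted by $\Pi(A,J,p,q)$. Let $A\subset F_i$ with $\rho(A)>0$, let $p,q\in[0,1]$ be rational, and let $J\ge2$ be an integer such that $pJ$ and $qJ$ are integers. Split $A$ into $J$ cells of equal $\rho$-measure. The first group of experts consists of the classifiers obtained by reversing $g^*$ on $pJ$ cells. The second consists of the indicators of the unions of $qJ$ cells. Within each group all choices of cells are repeated equally often, in such a way that the first group makes up a fraction $\gamma$ of the list. Each member of the first group has excess risk $p\rho(A)$. For $x\in A$, counting gives
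\begin{equation}\label{design}
d(x,y)=\begin{cases}
0,&y\text{ in the cell of }x,\\
\frac{2J}{J-1}\{\gamma p(1-p)+(1-\gamma)q(1-q)\},&y\text{ in another cell},\\
\gamma p+(1-\gamma)q,&y\in F_i\setminus A,\\
\gamma(1-p)+(1-\gamma)q,&y\in F_{1-i}.
\end{cases}
\end{equation}
At least $J-l$ cells contain no point of $\mathcal E_l$. We call them \emph{unoccupied}.

\emph{Step 1: part a) and the term $\eps/\delta$, for $\alpha\le1/3$.} Here $\delta=\gamma+2\alpha-1<\gamma$. Take $q=1/2$, a rational $p$ with $\max\{\delta,0\}/(2\gamma)<p\le1/2$, and $A\subset F_1$ with $\rho(A)=\min\{\rho_1,\eps/p\}$. The last three distances in (\ref{design}) are at least $\gamma p+(1-\gamma)/2>\alpha$. So the ball around a point of $A$ is its own cell, and all unoccupied cells get the wrong label $0$. Hence $W\ge(1-l/J)\rho(A)$. Let $J\to\infty$, and then let $p$ decrease to its lower limit. We get $W\ge\rho_1$ if $\delta\le0$, and $W\ge\min\{\rho_1,2\gamma\eps/\delta\}$ if $\delta>0$.

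To justify Remark \ref{log} b), let $\delta\le0$, fix a rational $0<p\le\min\{\eps,1/2\}$, and take $A=F_1$ and the smallest admissible $J\ge2l$. The distances between the $J+1$ blocks formed by the cells and $F_0$ are at least $\alpha+\gamma p$. Form a new list by drawing, independently and uniformly, $\gamma M$ experts from the first group and $(1-\gamma)M$ from the second. By Hoeffding's inequality, all these distances remain above $\alpha$ with probability at least $1-(J+1)^2\exp(-2M\gamma^2p^2)$. This is positive for some $M=\mathcal O(\log l)$, and such a list has excess risk at least $\rho_1/2$.

\emph{Step 2: the same for $\alpha>1/3$.} Here $\delta=\gamma-\alpha$, and the case $\delta\le0$ is Theorem \ref{fixed} c). If $\delta>0$, choose $i$ with $\rho_i=\rho_*$. Take $q=0$, a rational $p\in(\delta/\gamma,1]$, and $A\subset F_i$ with $\rho(A)=\min\{\rho_*,\eps/p\}$. Since $\gamma(1-p)<\alpha$, the ball $B$ around a point of $A$ contains $F_{1-i}$. Thus $(2i-1)\sigma(B)\le\rho_i-\rho_{1-i}\le0$ and $l\mu(B)\ge l\rho_*\ge1$. By Lemma \ref{anti} a), each point of $A$ is misclassified with probability at least $1/8$. Letting $p\downarrow\delta/\gamma$ we get $W\ge\frac18\min\{\rho_*,\gamma\eps/\delta\}$.

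Steps 1 and 2 prove a). As $\gamma>1/3$ when $\delta>0$, they also give $W\ge\frac1{24}\min\{\rho_*,\eps/\delta\}$ in b). It remains to show that $W\ge c\min\{\rho_*,\kappa\psi\}$.

\emph{Step 3: the term $\kappa\psi$.} Take $i$ and $S$ from Lemma \ref{anti} b). Suppose first that $\gamma<1-\alpha$, which means that $\kappa>2$. Let $J$ be the largest even integer strictly below $\kappa$, so that $\kappa\le J+2\le4(J-1)$. Put $J'=\min\{J-1,\lfloor\rho_*/\psi\rfloor\}$. Since $\rho(F_i\setminus S)\ge3\rho_*/4$, we can split $F_i\setminus S$ into sets $A_1,\dots,A_J$ with $\rho(A_j)=\psi/2000$ for $j\le J'$.

Let a fraction $\gamma$ of the experts equal $g^*$. Let the others be the indicators of the unions of $J/2$ of the sets $A_j$, all repeated equally often. A point of $A_j$ is at distance $(1-\gamma)/2<\alpha$ from $S$, and at distance at least $\gamma>\alpha$ from $F_{1-i}$. Its distance from $A_{j'}$, $j'\ne j$, is $(1-\gamma)J/(2(J-1))$, which exceeds $\alpha$ because $J<\kappa$. So its ball is $A_j\cup S$, and Lemma \ref{anti} b) gives
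\[
W\ge\frac{J'\psi}{200000}\ge\frac1{200000}\min\Big\{\frac{\kappa\psi}4,\frac{\rho_*}2\Big\}.
\]

Finally let $\gamma=1-\alpha$, so that $\kappa=2$. Take $A$ as in Lemma \ref{anti} b), and use $\Pi(A\cup S,J,p,1)$ with $0<p\le\min\{\eps,\alpha/4\}$. By (\ref{design}), distances within $A\cup S$ are at most $4p\le\alpha$, while distances to its complement exceed $1-\gamma=\alpha$. So the ball around a point of $A$ is $A\cup S$, and $W\ge\psi/200000$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
a) Take $\theta=\lambda/32$ and $\zeta=\lambda/2$. Fix $i$ with $\rho(U_i)>0$, since otherwise $U_i$ contributes nothing to the excess risk. For $x\in U_i$ define
\[
a(x)=\max_{0\le\alpha\le1}\tau^\alpha\rho(B(x,\alpha)\cap U_i),\qquad
b(x)=\max_{0\le\alpha\le1}\tau^\alpha\rho(B(x,\alpha)\cap U_{1-i}).
\]
Both maxima are attained at multiples of $1/M$, and $a(x)\ge\tau\rho(U_i)>0$. Let $H=\{x\in U_i:a(x)\le4b(x)\}$. We show that $H$ is small and that errors outside $H$ are unlikely.

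For $x\in H$ let $r(x)$ be the smallest maximizer in the definition of $b(x)$. As $b(x)>0$, (\ref{dist}) gives $r(x)\ge\gamma-2\theta\ge\zeta$. Taking $\alpha=r(x)-\zeta$ in the definition of $a(x)$, we obtain
\begin{equation}\label{shrink}
\rho\big(B(x,r(x)-\zeta)\cap U_i\big)\le4\tau^\zeta\rho\big(B(x,r(x))\cap U_{1-i}\big).
\end{equation}
Choose $x_1,x_2,\dots$ successively, writing $r_j=r(x_j)$, so that $x_j$ maximizes $r$ among the points of $H$ outside $\bigcup_{j'<j}B(x_{j'},r_{j'}-\zeta)$. When the process stops, the balls $B(x_j,r_j-\zeta)$ cover $H$, and
\begin{equation}\label{besi}
d(x_j,x_{j'})>\max\{r_j,r_{j'}\}-\zeta\qquad(j\ne j').
\end{equation}

Suppose that $y\in U_{1-i}$ lies in $K\ge1$ of the larger balls $B(x_j,r_j)$. For two distinct centres of these balls, (\ref{dist}) and (\ref{besi}) give
\[
d''(x_j,x_{j'})\ge r_j-\zeta-2\theta\ge d''(x_j,y)+\gamma',\qquad\gamma':=\gamma-4\theta-\zeta=\gamma-\frac{5\lambda}8 .
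\]
Let $p_m$ be the proportion of these $K$ centres at which $g_m$ differs from $g_m(y)$, and let $\bar p=M^{-1}\sum_{m>R}p_m\le1-\gamma$. We sum the last inequality over ordered pairs and divide by $K^2$:
\[
\frac1M\sum_{m>R}2p_m(1-p_m)\ge\Big(1-\frac1K\Big)(\bar p+\gamma')\ge\bar p+\gamma'-\frac1K .
\]
Since $2p(1-p)-p\le1/8$ for all $p$, it follows that
\[
\frac1K\ge\gamma'-\frac{1-\gamma}8=\frac{9\lambda}8-\frac{5\lambda}8=\frac\lambda2 .
\]
Summing (\ref{shrink}) over all the centres, we conclude that
\begin{equation}\label{H}
\rho(H)\le\frac8\lambda\,\tau^{\lambda/2}\rho_{1-i}.
\end{equation}

Now let $x\in U_i\setminus H$, and put $G(x)=\max_\alpha|V(B(x,\alpha))/l-\sigma(B(x,\alpha))|$. As a function of $\alpha\in[0,1]$, the quantity $V(B(x,\alpha))/l$ is a difference of two empirical distribution functions. They are those of the variables equal to $d(x,X)$ if $Y=s$ and to $2$ otherwise, for $s=1$ and $s=0$. By the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{massart}, the uniform deviation of each exceeds $t$ with probability at most $2e^{-2lt^2}$. Integrating in $t$ gives $\EE G(x)\le\sqrt{2\pi/l}\le3/\sqrt l$.

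The function $f(\alpha)=(2i-1)\tau^\alpha V(B(x,\alpha))/l$ differs by at most $D+G(x)$ from
\[
\tau^\alpha\big\{\rho(B(x,\alpha)\cap U_i)-\rho(B(x,\alpha)\cap U_{1-i})\big\}.
\]
If $x$ is misclassified, then $f(\hat\alpha_\tau(x))\le0$. Since $\hat\alpha_\tau(x)$ maximizes $|f|$, this implies
\[
a(x)-b(x)-D-G(x)\le\max f\le-f(\hat\alpha_\tau(x))\le b(x)+D+G(x).
\]
As $b(x)<a(x)/4$, we deduce that $\tau\rho(U_i)\le a(x)\le4(D+G(x))$. By Markov's inequality, $x$ is misclassified with probability at most $4(D+3/\sqrt l)/(\tau\rho(U_i))$. We integrate this over $U_i\setminus H$, add (\ref{H}) and sum over $i$. The excess risk is at most
\[
D+\frac8\lambda\,\tau^{\lambda/2}+\frac8\tau\Big(D+\frac3{\sqrt l}\Big),
\]
and the claim follows because $D\le32\eps_R/\lambda$.

b) Fix $A\subset F_1$ with $0<\rho(A)\le\rho_1/2$. If $\rho_1>\rho_0$, require also that $\rho(A)<\rho_1-\rho_0$. Use the list $\Pi(A,2l,0,1/2)$ with $\gamma=1/3$. The sets $F_0$ and $F_1\setminus A$ have diameter $0$ and are at distance $1/3$ from each other. By (\ref{design}), distinct cells are more than $1/3$ apart, and each cell is at distance $1/3$ from $F_1\setminus A$ and $2/3$ from $F_0$.

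If $\alpha<1/3$, all unoccupied cells are misclassified, so $\rho(g_T(\cdot,\alpha)\ne g^*)\ge\rho(A)/2$. If $\alpha\ge1/3$, the ball around a point outside $A$ is $\F$ or $\F\setminus A$. Let $\Omega$ be the event that $V(\F)$ and $V(\F\setminus A)$ are both positive or both nonpositive. On $\Omega$ the rule is constant outside $A$, so $\rho(g_T(\cdot,\alpha)\ne g^*)\ge\rho_*/2$ for all $\alpha\ge1/3$ simultaneously.

If $\rho_1>\rho_0$, then $\PP(\Omega)\to1$ by the law of large numbers. Otherwise we use that $\Omega\supset\{V(\F)\le0,\ V(A)>0\}$, an event of probability at least $1/2-o(1)$ by Lemma \ref{anti} a) and the law of large numbers. So the claim holds with $c_0=\min\{\rho(A),\rho_*\}/6$.

c) Use the list $\Pi(F_1,4l,0,1/4)$ with $\gamma=1/9$. By (\ref{design}), each cell is at distance $1/3$ from $F_0$ and at distance $\frac13\cdot\frac{4l}{4l-1}>\frac13$ from every other cell. So for $x$ in an unoccupied cell and any $\alpha$, the vote $V(B(x,\alpha))$ equals $0$, $V(F_0)$ or $V(\F)$. We have $\sigma(F_0)<0$ and $\sigma(\F)=2\PP(Y=1)-1\le0$. As in b), all three votes are nonpositive with probability at least $1/2-o(1)$. On this event every unoccupied cell is misclassified, whatever $\hat\alpha(x)$ is. These cells have total $\rho$-measure at least $3\rho_1/4$, so the claim holds with $c_0=\rho_1/4$.
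\end{proof}

\begin{thebibliography}{99}

\bibitem{aldaz} Aldaz, J. M. (2018)
\newblock Kissing numbers and the centered maximal operator.
\newblock arXiv:1811.10478.

\bibitem{bala} Balakrishnan, N. and Mojirsheibani, M. (2015)
\newblock A simple method for combining estimates to improve the overall error rates in classification.
\newblock Computational Statistics, 30, 1033--1049.

\bibitem{aknn} Balsubramani, A., Dasgupta, S., Freund, Y. and Moran, S. (2019)
\newblock An adaptive nearest neighbor rule for classification.
\newblock arXiv:1905.12717.

\bibitem{beek} van Beek, P. (1972)
\newblock An application of Fourier methods to the problem of sharpening the Berry--Esseen inequality.
\newblock Z. Wahrscheinlichkeitstheorie verw. Gebiete, 23, 187--196.

\bibitem{cobra} Biau, G., Fischer, A., Guedj, B. and Malley, J. (2016)
\newblock COBRA: A combined regression strategy.
\newblock Journal of Multivariate Analysis, 146, 18--28.

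\bibitem{cfkl} Cholaquidis, A., Fraiman, R., Kalemkerian, J. and Llop, P. (2016)
\newblock A nonlinear aggregation type classifier.
\newblock Journal of Multivariate Analysis, 146, 269--281. arXiv:1509.01604.

\bibitem{dgl} Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996)
\newblock A Probabilistic Theory of Pattern Recognition.
\newblock Springer, New York.

\bibitem{mix} Fischer, A. and Mougeot, M. (2019)
\newblock Aggregation using input-output trade-off.
\newblock Journal of Statistical Planning and Inference, 200, 1--19. arXiv:1803.03166.

\bibitem{johnson} Johnson, S. M. (1962)
\newblock A new upper bound for error-correcting codes.
\newblock IRE Transactions on Information Theory, 8, 203--207.

\bibitem{massart} Massart, P. (1990)
\newblock The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\newblock The Annals of Probability, 18, 1269--1283.

\bibitem{mojir1} Mojirsheibani, M. (1999)
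\newblock Combining classifiers via discretization.
\newblock Journal of the American Statistical Association, 94, 600--609.

\bibitem{mojir2} Mojirsheibani, M. (2002)
\newblock An almost surely optimal combined classification rule.
\newblock Journal of Multivariate Analysis, 81, 28--46.

\bibitem{kong} Mojirsheibani, M. and Kong, J. (2016)
\newblock An asymptotically optimal kernel combined classifier.
\newblock Statistics and Probability Letters, 119, 91--100.

\bibitem{pouliot} Mojirsheibani, M. and Pouliot, W. (2021)
\newblock A nearest-neighbor-based ensemble classifier and its large-sample optimality.
\newblock Journal of Statistical Computation and Simulation, 91, 2034--2050.

\bibitem{plotkin} Plotkin, M. (1960)
\newblock Binary codes with specified minimum distance.
\newblock IRE Transactions on Information Theory, 6, 445--450.

\bibitem{tsy} Tsybakov, A. B. (2004)
\newblock Optimal aggregation of classifiers in statistical learning.
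\newblock The Annals of Statistics, 32, 135--166.

\end{thebibliography}
\end{document}
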